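# Momentum Mixup Turns Contrastive Learning into Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum mixup forms a query by mixing a data point with one of the dictionary keys. It was introduced to make the labels of contrastive learning more accurate. We study the part of its loss that asks for the mixed-in key, and prove that it learns the likelihood of the data.

At mixup weight $1/2$, for every data density $p$ and every critic, the logits that the mixture of $x$ and $x'$ gives to its two ingredients estimate $\log(p(x)/p(x'))$. The truncated mean squared error is at most an absolute constant times the sum of the excess loss and $M/N$. Here $N$ is the dictionary size and $M$ is a doubling constant of $p$, which can be exponential in the dimension or infinite. No smoothness, isoperimetry or noise model is needed. For finite critic classes this gives an oracle inequality of maximum-likelihood type. In every regular exponential family, as the numbers of keys and of mixes per sample grow, the asymptotic covariance is at most $9/8$ times the Cramér–Rao bound, and $9/8$ is sharp.

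We also show that no additive augmentation meets the hypotheses of our bound with a more than polynomially smaller dictionary, and that any black-box estimator needs $\Omega(M)$ model evaluations in the worst case. Finally, for positive smooth densities, a chain of small mixups with accurate critics needs a dictionary that is only polynomial in a fourth moment of the score.

## 1 Introduction

Self-supervised learning trains a network on a task whose labels come from the data itself. In contrastive learning [2, 3], the task is to match a query with the right key in a dictionary. Theory usually explains the outcome through the augmentations that produce the two, for instance by assuming that they connect the points of a class and rarely leave it [7].

Zhou, Xiong, Yuan and Hoi [1] argued that the outcome depends on how accurate the labels of this task are. One of their remedies is *momentum mixup* (MM), in which the query is mixed with the very key that it should retrieve.

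**Motivation.** The generalization bound of [1] measures labels against a ground-truth soft label that is postulated, and the case for MM is made by intuition and experiment. What is the exact label of a mixed query? What does a network learn by fitting it, and from how much data? MM uses nothing except sums of samples, so one can hope for answers that need no assumption on augmentations.

**Contributions.** The starting point is that a key can be subtracted from the query again. Subtracting the right key leaves a real sample. The exact label is therefore proportional to the *data density of the remainders*.

Our first contribution is a converse with an absolute constant (Theorem 1). At weight $1/2$, any critic that nearly fits this label gives accurate likelihood ratios of independent samples, even when they lie in distant modes. The only requirement is a dictionary larger than the doubling constant of the data. For $K$ Gaussians in $\mathbb R^d$ with a common covariance, this constant is at most $K2^d$ at any separation. At every other weight, even a perfect fit can leave the relative heights of modes undetermined.

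Second, we compare MM with maximum likelihood. We prove a fast-rate oracle inequality for finite critic classes trained with one shared dictionary (Theorem 2). For regular exponential families, the MM loss is convex and involves no normalizing constant. With growing numbers of keys and mixes, its minimizer has asymptotic efficiency at least $8/9$ (Theorem 3).

Third, we show that the data is nearly its own best noise (Theorem 4). If any additive noise, even one designed with knowledge of $p$, makes the remainder terms of Theorem 1 at most $\delta$ with $N$ keys, then MM makes them $O(\sqrt\delta)$ with $N^4/\delta^6$ keys. In the worst case, every black-box algorithm also pays a cost linear in the doubling constant.

Fourth, we remove the exponential dependence on dimension for positive smooth densities with a polynomially bounded score moment (Theorem 5). This uses a chain of mixups and one accurate critic per step.

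**Other Related Work.** Mixup was brought to contrastive learning in [4, 5, 6]. That an optimal contrastive critic is a posterior density ratio goes back to [2]. Balestriero et al. [16] extract a density by another mechanism, from the Jacobian of an encoder with Gaussian embeddings.

The closest results concern unnormalized models. The efficiency of score matching [8] is governed by isoperimetry and can be very poor on multimodal data [9]. Annealing gives polynomial bounds for Gaussian mixtures with a shared covariance [10]. Noise-contrastive estimation [11, 12] becomes efficient as the number of negatives grows. However, it needs a supplied noise law, and a moment-matched Gaussian can be exponentially bad [13]. Efficient estimators can also be built from a nonparametric pilot density estimate [15]. Conditional noise-contrastive estimation [14] compares a sample with perturbations of itself, and our loss can be viewed as a multi-key version of it. The new point is that perturbing by *the data itself* gives constants that hold for every distribution.

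We borrow several ideas. Moves along differences of samples come from differential evolution [17]. The spectral bound behind $9/8$ is the maximal correlation inequality of Dembo, Kagan and Shepp [18]. Theorem 4(1) turns entropic sumset inequalities [19, 20] into tail bounds. The chain in Theorem 5 follows telescoping ratio estimation [21] and recovery likelihood [22]. One Jensen step in Lemma 2 is familiar from importance resampling [23].

## 2 Inspiration: A Label Analysis of Momentum Mixup

We first describe the task and its exact label, and then ask what an approximate fit reveals.

**Review of Momentum Mixup.** Given two views $(x_i,\tilde x_i)$ of each image, MM forms the query $\theta x_i+(1-\theta)\tilde x_k$. Before label refinement, it puts label weights $\theta$ and $1-\theta$ on the keys $\tilde x_i$ and $\tilde x_k$, so the cross-entropy has two terms. We study the term for $\tilde x_k$, at fixed $\theta$, with $\tilde x_i$ left out of the dictionary. Dividing the query by $\theta$ gives the following task.

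Let $G$ be $\mathbb R^d$ with Lebesgue measure, or a countable abelian group with counting measure. Let $p$ be a probability density on $G$.

**Definition 1 (mixup task).** Let $\nu$ be a law on $G$ and let $N\ge2$. Draw independently a source $X\sim p$, keys $\mathbf Z=(Z_1,\dots,Z_N)\sim\nu^{\otimes N}$, and a uniform index $J\in[N]$. The task is to predict $J$ from $\mathbf Z$ and the query $U=X+Z_J$.

Weight $\theta$ corresponds to the law $\nu$ of $\frac{1-\theta}{\theta}Z$ with $Z\sim p$. *Balanced MM* is the case $\theta=1/2$, that is, $\nu=p$. By Bayes' rule, the exact label is

$$y^*_k=\Pr(J=k\mid U,\mathbf Z)=\frac{p(U-Z_k)}{\sum_l p(U-Z_l)}.\tag{1}$$

A *critic* is a measurable $s:G^2\to[-\infty,\infty)$ such that $s(U,Z_J)$ is almost surely finite. An example is the scaled inner product of a query encoder and a key encoder. It predicts $y^s_k\propto e^{s(U,Z_k)}$ and has excess loss

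$$\mathcal E(s)=\mathbb E\log(y^*_J/y^s_J)=\mathbb E\,\mathrm{KL}(y^*\|y^s).$$

The critic $s^*(u,z)=\log p(u-z)$ is optimal.

**Calibration Analysis.** In balanced MM, the query $x+x'$ has two explanations, since either summand can be the key. This suggests the estimate

$$R_s(x,x')=s(x+x',x')-s(x+x',x),\tag{2}$$

which equals $\log(p(x)/p(x'))$ when $s=s^*$. For independent $X,X'\sim p$, define its error by

$$\mathcal D(s)=\mathbb E\,\psi\Big(R_s(X,X')-\log\frac{p(X)}{p(X')}\Big),\qquad\psi(t)=\min\{1,t^2\}.$$

To compare MM with other augmentations, we isolate the property that makes (2) work.

**Definition 2 ($\delta$-comparing noise).** A law $\nu$ is *$\delta$-comparing* for $p$ if there is a query $V$, defined jointly with independent $X,X'\sim p$, such that the laws of $(X,V-X)$ and $(X',V-X')$ are both within $\delta$ of $p\otimes\nu$ in total variation. In this case $R_s$ denotes $s(V,V-X)-s(V,V-X')$.

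A Gaussian that is wide enough for $p$ is $\delta$-comparing: take $V=X+Z$ with an independent $Z\sim\nu$. Balanced MM is $0$-comparing for *every* $p$: take $V=X+X'$.

The dictionary size enters through one random variable. For independent $X\sim p$ and $Z\sim\nu$, put

$$A=\frac{p(X)}{(p*\nu)(X+Z)},\qquad\Delta_N(p,\nu)=\Pr(A>N).$$

When $\nu=p$, we write $\Delta_N(p)$ and call $M(p)=\mathbb EA\in[1,\infty]$ the *doubling constant*. Markov's inequality gives $\Delta_N(p)\le M(p)/N$.

**Theorem 1.**

(1) If $\nu$ is $\delta$-comparing for $p$, then every critic satisfies

$$\mathcal D(s)\le416\,\mathcal E(s)+8\Delta_N(p,\nu)+4\delta.$$

In particular, balanced MM satisfies $\mathcal D(s)\le416\,\mathcal E(s)+8\Delta_N(p)$ for every $p$.

(2) For any $\nu$, if $s=s^*+h$ with $|h|\le1$, then $\mathcal E(s)\le7\,\mathbb E\min\{1,N/A\}$.

(3) For every weight $\theta\in(0,1)$ other than $1/2$, there are a density $p$ on $\mathbb R$ and a function $f$ with the following properties. The difference $f-\log p$ is $0$ on half of the mass of $p$ and $1$ on the other half. Yet the critic $f(u-z)$ has zero excess loss for every $N$.

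The proof is in Appendix B. Part (1) holds for any architecture and contains no spectral gap or smoothness constant. Part (2) shows that $A$ is the right scale for the dictionary: if $N\ll A$ with high probability, the loss hardly notices bounded errors in the critic. Part (3) singles out the weight $1/2$.

The next result bounds the dictionary term and explains the name of $M(p)$.

**Proposition 1.**

(1) If $p$ is supported on a compact set $S$, then $M(p)\le\|p\|_\infty|S+S|$. For the uniform density on $S$, this bound is $|S+S|/|S|$.

(2) If $p$ is a mixture of $K$ Gaussians on $\mathbb R^d$ with a common covariance, then $M(p)\le K2^d$.

(3) If $p$ is a mixture of $K$ translates of a log-concave density on $\mathbb R^d$, then $\Delta_N(p)\le2^d\sqrt{K/N}$.

The last two bounds do not involve the weights, the separation or the conditioning of the components. The first can be small in any dimension. For example, if $p$ is at most $C$ times the uniform density on $K$ cosets of an unknown finite subgroup, then $M(p)\le CK$.

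## 3 Likelihood Estimation by Momentum Mixup

We now turn Theorem 1 into an estimator, examine whether its dictionary can be made smaller, and then treat smooth data in high dimension. Below, $C$ denotes an absolute constant.

### 3.1 Balanced Mixup

**Methodology.** Draw sources $X_1,\dots,X_n$ and one shared dictionary $Z_1,\dots,Z_N$, all independently from $p$. Mix each source with $m\ge1$ keys, whose indices $J_{il}$ are independent and uniform. Then minimize

$$\widehat{\mathcal L}(s)=-\frac1{nm}\sum_{i=1}^n\sum_{l=1}^m\log\frac{\exp s(X_i+Z_{J_{il}},Z_{J_{il}})}{\sum_{k=1}^N\exp s(X_i+Z_{J_{il}},Z_k)}.\tag{3}$$

To fit an unnormalized density $q_f\propto e^f$, use the critic $s_f(u,z)=f(u-z)$. Then (3) evaluates $f$ only at points $X_i+Z_j-Z_k$, and (2) becomes $f(x)-f(x')$.

**The Benefit Analysis of Balanced Mixup.** Our first guarantee is nonasymptotic and allows misspecification.

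**Theorem 2.** For every density $p$ and every finite class $\mathcal S$ of critics, a minimizer $\hat s$ of (3) over $\mathcal S$ satisfies

$$\mathbb E\,\mathcal D(\hat s)\le C\Big(\min_{s\in\mathcal S}\mathcal E(s)+\frac{1+\log|\mathcal S|}{\min\{n,N\}}\Big)+8\Delta_N(p).$$

Moreover, $\mathcal E(s_f)\le\mathrm{KL}(p\|q_f)$ whenever $s_f$ is a critic and $e^f$ is integrable.

The proof is in Appendix C.2. With $N=n$ and a well-specified class, the error is $O((\log|\mathcal S|+M(p))/n)$. The classical Hellinger rate of maximum likelihood is $O(\log|\mathcal S|/n)$ [24]. So the doubling constant is added to the model complexity and does not multiply it.

For parametric models we can identify the exact worst-case constant.

**Theorem 3.** Let $p_w(x)\propto b(x)e^{\langle w,\phi(x)\rangle}$, where $b\ge0$ and the finite-dimensional statistic $\phi$ are measurable. Let $p=p_{w^*}$, where $w^*$ is interior to the natural parameter space and $\mathcal I=\mathrm{Cov}_p(\phi)$ is nonsingular. Let $\hat w$ minimize the convex loss (3) over the critics $s_f$ with $f=\log b+\langle w,\phi\rangle$. Let $n,N,m\to\infty$ at arbitrary rates.

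(1) A minimizer exists with probability tending to one, and $\sqrt n(\hat w-w^*)\Rightarrow\mathcal N(0,\Sigma)$, where

$$\mathcal I^{-1}\preceq\Sigma\preceq\tfrac98\,\mathcal I^{-1}.$$

No smaller constant holds for all such families.

(2) If each key is instead a sum of $r$ independent samples, with $r$ fixed, the upper bound holds with the constant $1+\frac1{4r(r+1)}$.

The proof is in Appendix C.3. With $N=o(n)$, the keys use a negligible share of the data. Balanced MM then needs asymptotically at most $12.5\%$ more samples than maximum likelihood. The density may be discontinuous and its support disconnected.

### 3.2 Optimality of the Dictionary Size

One might hope to shrink the dictionary by designing a better augmentation, or by abandoning contrastive learning. The next theorem limits both options.

**Theorem 4.**

(1) Let $p$ be any density and let $\delta\in(0,1)$. Suppose that some $\delta$-comparing law $\nu$ has $\Delta_N(p,\nu)\le\delta$. Then $\Delta_{N'}(p)\le12\sqrt\delta$ for all $N'\ge N^4/\delta^6$.

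(2) Let $M\ge4$ and $n\ge1$. Consider a randomized algorithm that receives $n$ samples from $p$ and a test pair $X,X'\sim p$. It may make at most $M/80$ adaptive evaluations of two functions $f_0,f_1:\mathbb R\to[-\infty,\infty)$, one of which equals $\log p$ up to a constant. Then there is an instance with $M(p)\le M$ on which its output $R$ satisfies

$$\mathbb E\,\psi\big(R-\log(p(X)/p(X'))\big)\ge1/30.$$

The proof is in Appendix C.4. Part (1) holds for each distribution separately. Whenever Theorem 1 gives a good guarantee for some additive augmentation, it gives one for MM with polynomially more keys.

Part (2) covers adaptive sampling and annealing, and allows arbitrarily many samples. By Theorem 2 with $m=1$, balanced MM reaches error $\varepsilon$ on these instances with $O(M/\varepsilon^2)$ evaluations. Its linear dependence on $M$ is therefore optimal.

### 3.3 Iterated Mixup

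**Methodology.** In high dimension, a key of weight $1/2$ is too easy to recognize. We can instead add many faint keys. Fix $\rho>0$ and $T\ge1$. Let $S_t=\rho(Z_1+\dots+Z_t)$ with independent $Z_t\sim p$, and let $p_t$ be the density of $X+S_t$. Task $t$ is the mixup task with source density $p_{t-1}$ and $N$ keys distributed as $\rho Z$. Let $s_t$ be a critic with excess loss $\mathcal E_t$ on this task.

To compare $x$ with $x'$, draw $Z_1,\dots,Z_T$, together with $N-1$ further keys for each $t$. Let $\pi_t(x)$ be the probability that $s_t$ gives to the key $\rho Z_t$ on the query $x+S_t$. Using the same draws for both points, output

$$R(x,x')=\sum_{t=1}^T\log\frac{\pi_t(x)}{\pi_t(x')}.$$

**Theorem 5.** Let $p$ be a positive $C^1$ density on $\mathbb R^d$. Suppose that $\kappa\ge1$ and $\mathbb E\langle\nabla\log p(X),Z-Z'\rangle^4\le\kappa^4$ for independent $X,Z,Z'\sim p$. Then

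$$\mathbb E\min\Big\{1,\Big|R(X,X')-\log\frac{p(X)}{p(X')}\Big|\Big\}\le C\Big(\sum_{t=1}^T\sqrt{\mathcal E_t}+\frac T{\sqrt N}+T\rho^4\kappa^4+\frac\kappa{\rho\sqrt T}\Big).$$

In particular, for $\varepsilon\in(0,1)$ the error is $O(\varepsilon)$ if

$$\rho^2=\varepsilon^3/\kappa^6,\qquad T=\lceil\kappa^8/\varepsilon^5\rceil,\qquad N\ge(T/\varepsilon)^2,\qquad\max_t\mathcal E_t\le(\varepsilon/T)^2.$$

The proof is in Appendix C.5. The moment condition is affine invariant and involves no isoperimetry. For any mixture of unit-covariance Gaussians with means in a ball of radius $D$, one can take $\kappa^2=O(d+D^2)$, whatever the number of components. The price is that the critics must represent the smoothed densities $p_t$ as well as $p$. We have not optimized the exponents.

**Limitation Discussion.** We analyze the mixed-in-key term of MM, not the full objective of [1]. The results concern likelihood ratios on typical data. They do not control mass that a model places away from the data, or the accuracy of a linear probe. Balanced MM needs an exponential dictionary even for a high-dimensional Gaussian, so the limit in Theorem 3 can be approached slowly. Except in that convex setting, we do not address how the loss is minimized. We report no experiments.

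## 4 Conclusion

The exact label for the mixed-in key of momentum mixup is given by the data density. At weight $1/2$, the symmetry between source and key makes an approximate fit of this label informative about every part of the distribution, once the dictionary exceeds the doubling constant. This gives an estimator without a normalizing constant or a noise model whose asymptotic covariance is within $9/8$ of optimal in every regular exponential family.

## A Structure of the Appendix

Appendix B proves Theorem 1 and Proposition 1. Appendix C states the two external results that we use, gives a roadmap, and proves Theorems 2–5.

## B Proofs of the Results in Section 2

We set $\psi=1$ whenever its argument involves an infinite value. The function $\sqrt\psi$ is subadditive, so

$$\psi(t+t')\le2\psi(t)+2\psi(t').\tag{4}$$

Since $|e^{t/2}-1|\ge(1-e^{-1/2})\min\{1,|t|\}$, we also have

$$\psi(t)\le6.5\,(e^{t/2}-1)^2.\tag{5}$$

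For densities $g,g'$, let $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. Recall that $H^2(g,g')\le\mathrm{KL}(g\|g')$. By (5),

$$\mathbb E_g\,\psi(\log(g'/g))\le6.5\,H^2(g,g').\tag{6}$$

Let $\bar p=p*\nu$ be the density of $U$, so that $0<\bar p(U)<\infty$ almost surely. Define

$$a(u,z)=\frac{p(u-z)}{\bar p(u)},\qquad h(u,z)=s(u,z)-\log p(u-z).$$

The conditional law of the true key given $U=u$ is $a(u,z)\nu(dz)$. In particular, $\int a(u,z)\nu(dz)=1$. Write $a_k=a(U,Z_k)$ and $h_k=h(U,Z_k)$. Terms of weight zero are omitted from all sums.

For a fixed dictionary, define

$$F_s(\mathbf Z)=\int\min_{c\in\mathbb R}\sum_kp(u-Z_k)\,\psi(h(u,Z_k)-c)\,du,\qquad H^2_{\mathbf Z}(s)=\mathbb E[H^2(y^*,y^s)\mid\mathbf Z].$$

Given $\mathbf Z$, the query has density $\frac1N\sum_kp(u-Z_k)$. Hence

$$F_s/N=\mathbb E\Big[\min_c\sum_ky_k^*\psi(h_k-c)\,\Big|\,\mathbf Z\Big].\tag{7}$$

**Lemma 1.** Almost surely $F_s/N\le6.5\,H^2_{\mathbf Z}(s)$. Also $\mathbb EH^2_{\mathbf Z}(s)\le\mathcal E(s)$.

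*Proof.* There is a constant $c=c(U,\mathbf Z)$ such that $y^s_k=y^*_ke^{h_k-c}$ whenever $y^*_k>0$. Use this $c$ in (7) and apply (6). The second claim follows from $H^2\le\mathrm{KL}$. ∎

**Lemma 2.** If $\nu$ is $\delta$-comparing, then $\mathcal D(s)\le64\,\mathbb EF_s/N+8\Delta_N(p,\nu)+4\delta$.

*Proof.* **Step 1: two keys from the dictionary.** Put $B=\mathbb E\sum_{j\ne k}y^*_jy^*_k\psi(h_j-h_k)$. By (4) and (7), $B\le4\,\mathbb EF_s/N$.

**Step 2: two keys from the posterior.** The law of $(U,\mathbf Z)$ has density $\frac1N\sum_la_l$ with respect to $\bar p\otimes\nu^{\otimes N}$, and $y_k^*=a_k/\sum_la_l$. By symmetry of the keys,

$$B=(N-1)\,\mathbb E_{\bar p\otimes\nu^{\otimes N}}\Big[\frac{a_1a_2\,\psi(h_1-h_2)}{\sum_la_l}\Big].$$

Under this product law, $a_3,\dots,a_N$ have conditional mean one. Given $U\sim\bar p$, let $W,W'$ be independent with law $a(U,z)\nu(dz)$. Jensen's inequality gives

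$$B\ge\mathbb E\Big[\frac{(N-1)\,\psi(h(U,W)-h(U,W'))}{a(U,W)+a(U,W')+N-2}\Big].$$

Both $a(U,W)$ and $a(U,W')$ have the law of $A$. When both are at most $N$, the factor multiplying $\psi$ is at least $(N-1)/(3N-2)\ge1/4$. Therefore

$$B_\infty:=\mathbb E\,\psi(h(U,W)-h(U,W'))\le4B+2\Delta_N(p,\nu).$$

**Step 3: two independent samples.** Let $V$ be as in Definition 2. The error of $R_s$ is $h(V,V-X)-h(V,V-X')$. Given $(X,X',V)$, draw $W^\circ$ from $a(V,z)\nu(dz)$, or from $\nu$ if this law is undefined.

Each of the triples $(V,V-X,W^\circ)$ and $(V,V-X',W^\circ)$ is within $\delta$ of $(U,W,W')$ in total variation. Adding and subtracting $h(V,W^\circ)$ and using (4) gives $\mathcal D(s)\le4(B_\infty+\delta)$. Combining the three steps proves the lemma. ∎

### B.1 Proof of Theorem 1

Part (1) follows from Lemmas 1 and 2, since $64\cdot6.5=416$.

For part (2),

$$\mathcal E(s)=\mathbb E\log\sum_ky_k^*e^{h_k-h_J}\le(e^2-1)\,\mathbb E(1-y_J^*).$$

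Here $1-y_J^*=Q/(a_J+Q)$, where $Q=\sum_{l\ne J}a_l$ has mean $N-1$ given $(U,Z_J)$. By concavity, the conditional mean of $1-y_J^*$ is at most

$$\frac{N-1}{a_J+N-1}\le\min\{1,N/a_J\}.$$

Finally, $a_J$ has the law of $A$, and $e^2-1<7$.

For part (3), let $\rho=(1-\theta)/\theta\ne1$. The numbers $0,1,\rho,1+\rho$ are distinct. Choose $\epsilon>0$ such that $(1+\rho)\epsilon$ is smaller than all their pairwise distances. Let $p$ be uniform on $[0,\epsilon]\cup[1,1+\epsilon]$, and put $f=\log p+\mathbf 1_{[1,1+\epsilon]}$.

If $u=x+\rho z$ with $x,z$ in the support of $p$, then $u$ determines which interval contains $x$. So all remainders $U-Z_k$ of positive density lie in one interval, where $f-\log p$ is constant. The other keys have logit $-\infty$. Thus the predicted label equals $y^*$. ∎

### B.2 Proof of Proposition 1

Conditioning on $U=X+Z$ gives

$$M(p)=\int_{\{\bar p>0\}}\mathbb E[p(X)\mid U=u]\,du.$$

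This proves (1). For a standard Gaussian, $X$ given $U=u$ has law $\mathcal N(u/2,I/2)$. The integrand is then the $\mathcal N(0,3I/2)$ density at $u/2$, so $M(p)=2^d$. The law of $A$ is affine invariant, so this holds for every Gaussian.

If $p$ is log-concave, write

$$A=\frac{\sqrt{p(X)p(Z)}}{\bar p(U)}\cdot\sqrt{\frac{p(X)}{p(Z)}}.$$

Since $\sqrt{p(x)p(z)}\le p((x+z)/2)$, the first factor has mean at most $\int p(u/2)\,du=2^d$. The second has mean $\int p(x)\int\sqrt{p(x)p(z)}\,dz\,dx\le2^d$. By Cauchy–Schwarz, $\mathbb E\sqrt A\le2^d$.

Now let $p=\sum_c\lambda_cq(\cdot-\mu_c)$, and let $A_q$ be the variable $A$ for $q$. Write $X=\xi+\mu_c$ and $Z=\xi'+\mu_{c'}$, with $\xi,\xi'\sim q$ and $c,c'\sim\lambda$ all independent.

For $t\in(0,1]$, the moment $\mathbb EA^t$ is the integral of the convex function $x^{1+t}$ of the density ratio between the law of $(U,Z)$ and the product of its marginals. It therefore obeys data processing. The variable $U$ is a function of $(\xi+\xi',c,c')$, and $Z$ is a function of $(\xi',c')$. The density ratio for these two tuples is $A_q/\lambda_{c'}$. Hence

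$$\mathbb EA^t\le\mathbb EA_q^t\sum_c\lambda_c^{1-t}\le K^t\,\mathbb EA_q^t.$$

Taking $t=1$ proves (2). Taking $t=1/2$ and applying Markov's inequality proves (3). ∎

## C Proofs of the Results in Section 3

### C.1 Preliminaries and Proof Roadmap

**Lemma 3** (McDiarmid and Reed; see [25]). Let $F\ge0$ be a function of finitely many independent variables, and let $F_{-k}$ be a function of all but the $k$-th. Suppose that $0\le F-F_{-k}\le1$ and $\sum_k(F-F_{-k})\le\beta F$. Then for $0<t\le\mathbb EF$,

$$\Pr(F\le\mathbb EF-t)\le\exp\Big(-\frac{t^2}{2(\beta\,\mathbb EF+t/3)}\Big).$$

**Lemma 4** ([26]). Let $\Lambda_n$ be random convex functions on a Euclidean space. Suppose that for each $v$,

$$\Lambda_n(v)=-\langle v,\zeta_n\rangle+\tfrac12v^\top\mathbf Hv+o_P(1),$$

where $\mathbf H\succ0$ is fixed and $\zeta_n$ is bounded in probability. Then minimizers exist with probability tending to one, and they equal $\mathbf H^{-1}\zeta_n+o_P(1)$.

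**Proof roadmap.** In Theorem 2, the learned critic depends on the dictionary, whereas Lemma 2 averages over dictionaries. We bridge this by showing that $F_s$ satisfies Lemma 3. For Theorem 3, we express the limiting covariance through the operator that mixes a sample and then unmixes it, whose spectrum on centered functions lies in $[0,1/2]$. Theorem 4(1) passes from the noise to differences of samples, and then from differences to sums. Theorem 5 telescopes the ratios $A$ along the chain.

### C.2 Proof of Theorem 2

**Step 1: $F_s$ is self-bounding.** Let $F_{s,-k}$ be defined like $F_s$ with key $k$ removed. Fix $u$, and put $b_k=p(u-Z_k)$ and $b=\sum_kb_k$. We may assume $b>0$. Let $\Phi$ and $\Phi_{-k}$ be the integrands of $F_s$ and $F_{s,-k}$ at $u$, with minimizers $c^*$ and $c_k$. Then

$$0\le\Phi-\Phi_{-k}\le b_k\psi(h_k-c_k)\le b_k.$$

Integrating over $u$ gives $0\le F_s-F_{s,-k}\le1$.

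Fix one index of largest weight. Its increment is at most $\Phi$. Every other index $k$ has $\sum_{l\ne k}b_l\ge b/2$, so (4) gives

$$\frac b2\,\psi(c^*-c_k)\le\sum_{l\ne k}b_l\big(2\psi(h_l-c^*)+2\psi(h_l-c_k)\big)\le4\Phi.$$

Using (4) once more,

$$\Phi-\Phi_{-k}\le2b_k\psi(h_k-c^*)+16\Phi\,b_k/b.$$

The increments therefore sum to at most $\Phi+2\Phi+16\Phi=19\Phi$. Lemma 3 with $\beta=19$ gives $\Pr(F_s\le\mu_s/2)\le e^{-\mu_s/154}$, where $\mu_s=\mathbb EF_s$.

For $t\ge0$, the event $\mu_s-2F_s>t$ requires $\mu_s>t$, so it has probability at most $e^{-t/154}$. A union bound and integration over $t$ give

$$\mathbb E\max_{s\in\mathcal S}(\mu_s-2F_s)\le154(1+\log|\mathcal S|).\tag{8}$$

**Step 2: estimation for a fixed dictionary.** We use the likelihood argument of [24]. Let $\ell_i(s)$ be the average of $\log(y^*_J/y^s_J)$ over the $m$ queries made from $X_i$. Given $\mathbf Z$, these averages are independent across $i$. By Jensen's inequality,

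$$\mathbb E[e^{-\ell_i(s)/2}\mid\mathbf Z]\le\mathbb E\Big[\sum_k\sqrt{y_k^*y_k^s}\,\Big|\,\mathbf Z\Big]=1-\tfrac12H^2_{\mathbf Z}(s).$$

Thus $\Xi_s=\frac n2H^2_{\mathbf Z}(s)-\frac12\sum_i\ell_i(s)$ satisfies $\mathbb Ee^{\Xi_s}\le1$, and so $\mathbb E\max_s\Xi_s\le\log|\mathcal S|$. Since $\hat s$ minimizes $\sum_i\ell_i(s)$ and $\mathbb E\ell_i(s)=\mathcal E(s)$,

$$\mathbb EH^2_{\mathbf Z}(\hat s)\le\min_s\mathcal E(s)+\frac{2\log|\mathcal S|}n.\tag{9}$$

**Step 3: conclusion.** Lemmas 2 and 1 give

$$\mathcal D(\hat s)\le\frac{64\mu_{\hat s}}N+8\Delta_N(p)\le832\,H^2_{\mathbf Z}(\hat s)+\frac{64}N\max_s(\mu_s-2F_s)+8\Delta_N(p).$$

Taking expectations and using (8) and (9) proves the oracle inequality.

For the last claim, fix $\mathbf Z$ and compare the laws of $(U,J)$ under the source densities $p$ and $q_f$. Their divergence is $\mathrm{KL}(p\|q_f)$, and their conditional laws of $J$ given $U$ are $y^*$ and $y^{s_f}$. The chain rule gives $\mathcal E(s_f)\le\mathrm{KL}(p\|q_f)$. ∎

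### C.3 Proof of Theorem 3

Let $\nu$ be the law of a sum of $r\ge1$ samples. Adding a constant to $\phi$ does not change the loss, so assume $\mathbb E_p\phi=0$. For $g\in L^2(p)$, define

$$\hat g=\mathbb E[g(X)\mid U,\mathbf Z],\qquad\bar g(U)=\mathbb E[g(X)\mid U],\qquad\mathsf Pg(x)=\mathbb E_{Z\sim\nu}\,\bar g(x+Z).$$

Put $\mathsf L=\mathrm{Id}-\mathsf P$, and set

$$\mathbf H=\mathbb E[\phi\,(\mathsf L\phi)^\top],\qquad\mathbf V=\mathbb E[\mathsf L\phi\,(\mathsf L\phi)^\top].$$

**Step 1: the spectrum.** We have $\langle g,\mathsf Pg'\rangle=\mathbb E[\bar g(U)\bar g'(U)]$. So $\mathsf P$ is self-adjoint and positive semidefinite, and it fixes constants.

The query is a sum of $r+1$ independent samples. By exchangeability, $\bar g(U)$ is the conditional mean of the average of $g$ over these samples. For centered $g$, this gives $\mathbb E\bar g(U)^2\le\|g\|_2^2/(r+1)$, as in [18]. Hence, on centered functions,

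$$\alpha\preceq\mathsf L\preceq1,\qquad\alpha=\frac r{r+1}.\tag{10}$$

In particular, $\mathbf H\succ0$.

**Step 2: $\|\hat g-\bar g(U)\|_2\to0$ as $N\to\infty$.** By symmetry we may take $J=1$. We have

$$\hat g=\frac{\sum_ka_k\,g(U-Z_k)}{\sum_ka_k}.$$

Given $(U,Z_1)$, the other keys are independent with law $\nu$. For bounded $g$, the strong law and bounded convergence prove the claim. Both $g\mapsto\hat g$ and $g\mapsto\bar g(U)$ are contractions in $L^2$, so the claim extends to all $g\in L^2(p)$.

**Step 3: the linear term.** Let $\Gamma_i$ be the average of $\phi(X_i)-\hat\phi$ over the $m$ queries made from $X_i$. Given $\mathbf Z$, the vectors $\Gamma_i-\mathsf L\phi(X_i)$ are independent and centered.

Given $X_i$ and the indices, the vectors $\bar\phi(X_i+Z_{J_{il}})-\mathsf P\phi(X_i)$ are centered. Two of them are uncorrelated unless their indices coincide. Therefore

$$\|\Gamma_i-\mathsf L\phi(X_i)\|_2\le\|\hat\phi-\bar\phi(U)\|_2+\sqrt{1/m+1/N}\,\|\phi\|_2\to0.$$

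It follows that

$$\zeta_n:=\frac1{\sqrt n}\sum_i\Gamma_i=\frac1{\sqrt n}\sum_i\mathsf L\phi(X_i)+o_P(1)\Rightarrow\mathcal N(0,\mathbf V).$$

**Step 4: the quadratic term.** Fix $v$, and put $g=\langle v,\phi\rangle$ and $\xi=g(X)-\hat g$. Write $\mathbb E'$ for expectation given $(U,\mathbf Z)$. Moving from $w^*$ to $w^*+v/\sqrt n$ changes the loss of one query by

$$-\frac\xi{\sqrt n}+\log(1+\eta),\qquad\eta=\mathbb E'\Big[e^{\xi/\sqrt n}-1-\frac\xi{\sqrt n}\Big]\ge0.$$

Since $w^*$ is interior, Cauchy–Schwarz and Jensen give $\mathbb Ee^{c|\xi|}\le\mathbb Ee^{2c|g(X)|}<\infty$ for some $c>0$, uniformly in $N$. Taylor's theorem gives $0\le\eta-\log(1+\eta)\le\eta^2$, and also

$$\big|n\eta-\tfrac12\mathbb E'\xi^2\big|\le n^{-1/2}\,\mathbb E'\big[|\xi|^3e^{|\xi|/\sqrt n}\big],\qquad n\eta^2\le n^{-1}\,\mathbb E'\big[\xi^4e^{2|\xi|/\sqrt n}\big].$$

Thus $n\log(1+\eta)-\frac12\mathbb E'\xi^2\to0$ in $L^1$.

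By conditional independence across sources and the bounded fourth moment, the average of $\mathbb E'\xi^2$ over the training queries is $\mathbb E[\xi^2\mid\mathbf Z]+o_P(1)$. By Step 2 and the law of large numbers,

$$\begin{aligned}\mathbb E[\xi^2\mid\mathbf Z]&=\|g\|_2^2-\mathbb E[\hat g^2\mid\mathbf Z]\\&=\|g\|_2^2-\frac1N\sum_k\mathbb E_X\,\bar g(X+Z_k)^2+o_P(1)\\&=v^\top\mathbf Hv+o_P(1).\end{aligned}$$

Lemma 4 now applies to $\Lambda_n(v)=n[\widehat{\mathcal L}(w^*+v/\sqrt n)-\widehat{\mathcal L}(w^*)]$. It gives asymptotic normality with $\Sigma=\mathbf H^{-1}\mathbf V\mathbf H^{-1}$.

**Step 5: comparison with Fisher information.** The matrix Cauchy–Schwarz inequality gives $\mathbf V\succeq\mathbf H\mathcal I^{-1}\mathbf H$, so $\Sigma\succeq\mathcal I^{-1}$.

The upper bound is a Kantorovich argument. By (10), $\mathsf L^2\preceq(1+\alpha)\mathsf L-\alpha$ on centered functions, so $\mathbf V\preceq(1+\alpha)\mathbf H-\alpha\mathcal I$. With $\mathbf B=\mathcal I^{1/2}\mathbf H^{-1}\mathcal I^{1/2}$,

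$$\mathcal I^{1/2}\Sigma\,\mathcal I^{1/2}\preceq(1+\alpha)\mathbf B-\alpha\mathbf B^2\preceq\frac{(1+\alpha)^2}{4\alpha}\,I=\Big(1+\frac1{4r(r+1)}\Big)I.$$

For $r=1$, the constant is $9/8$.

**Step 6: sharpness.** Let $r=1$, let $b$ be the standard normal density, and take $w^*=0$ and $\phi(x)=x+\cos\omega x$. Then $\mathsf Px=x/2$. Also

$$\mathbb E[\cos\omega X\mid U]=e^{-\omega^2/4}\cos(\omega U/2),$$

so $\mathsf P\cos(\omega\,\cdot)\to0$ uniformly as $\omega\to\infty$. The cosine is orthogonal to $x$, its mean tends to $0$, and its variance tends to $1/2$. Hence $\mathcal I\to3/2$, $\mathbf H\to1$ and $\mathbf V\to3/4$. Therefore $\Sigma\mathcal I\to9/8$. ∎

### C.4 Proof of Theorem 4

**Part (1).** We use the following consequence of Markov's inequality, sometimes conditionally. If $Y$ has density $g$ and $g'$ is another density, then

$$\Pr\big(g'(Y)>g(Y)/\delta\big)\le\delta.\tag{11}$$

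We may assume $\eta:=\sqrt{6\delta}<1$. Let $q$ be the density of the difference of two independent samples. It is symmetric. Put $L=N^2/\delta^2$.

**Step 1: from the noise to differences.** Take $(X,X',V)$ from Definition 2. Put

$$W=V-X,\qquad W'=V-X',\qquad D=W'-W=X-X'.$$

Let $Y\sim p$ be independent of these variables. Both $W$ and $W'$ are within $\delta$ of $\nu$ in total variation. So, except with probability $4\delta$,

$$p(Y)\le N\bar p(Y+W),\qquad p(Y)\le N\bar p(Y+W').$$

Let $g(\cdot\mid D)$ be the conditional density of $Y+W$ given $D$. Given $(W,D)$, the variable $Y+W$ has density $p(\cdot-W)$. By (11), except with probability $\delta$,

$$g(Y+W\mid D)\le p(Y)/\delta.$$

The pair $(D,Y+W)$ has density $q(v)g(u\mid v)$, and $\bar p(u)\bar p(u+v)$ is another density in $(v,u)$. By (11), except with probability $\delta$,

$$\bar p(Y+W)\,\bar p(Y+W')\le q(D)\,g(Y+W\mid D)/\delta.$$

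Together, these inequalities give $\Pr(p(Y)>Lq(D))\le6\delta=\eta^2$.

**Step 2: replacing $Y$ by $X$.** Choose $\tau$ with $\Pr(p(Y)>\tau)\le\eta\le\Pr(p(Y)\ge\tau)$. Since $Y$ and $D$ are independent,

$$\eta\,\Pr(Lq(D)<\tau)\le\Pr\big(Lq(D)<\tau\le p(Y)\big)\le\eta^2.$$

Also $\Pr(p(X)>\tau)\le\eta$. Hence any two independent samples satisfy

$$\Pr\big(p(X)>Lq(X-X')\big)\le2\eta.\tag{12}$$

**Step 3: from differences to sums.** Now let $X,Y,Z\sim p$ be independent. Let $q_3=p*q$ be the density of $X+Z-Y$. Applying (11) given $Y$ shows that, except with probability $\delta$,

$$q_3(X+Z-Y)\le(p*p)(X+Z)/\delta.$$

Next, the function

$$\frac{p(x)\,p(z)\,q(z-y)\,q(x-y)}{q_3(x+z-y)}$$

is a density in $(x,y,z)$. Indeed, after the substitution $u=x+z-y$, the integrals over $x$ and over $z$ each give $q_3(u)$. Comparing it with $p(x)p(y)p(z)$ in (11), we find that except with probability $\delta$,

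$$q(Z-Y)\,q(X-Y)\le p(Y)\,q_3(X+Z-Y)/\delta.$$

By (12), except with probability $4\eta$, we have $q(X-Y)\ge p(X)/L$ and $q(Z-Y)\ge p(Y)/L$. Combining the inequalities of this step gives

$$\frac{p(X)}{(p*p)(X+Z)}\le\frac{L^2}{\delta^2}=\frac{N^4}{\delta^6},$$

except with probability $4\eta+2\delta\le12\sqrt\delta$.

**Part (2).** Let $L=\lfloor M/4\rfloor\ge M/8$. The algorithm then makes at most $L/10$ evaluations. Split $[0,1)$ into $2B$ equal blocks, and each block into $2L$ equal cells.

We define two random instances, called worlds $0$ and $1$. In each block we independently activate two uniformly chosen distinct cells. The exception is that, in world $1$, each block of $[1/2,1)$ has only one active cell. The density $p$ gives each block equal mass, spread uniformly over its active cells.

For $j\in\{0,1\}$, let $f_j(x)=j\log2\cdot\mathbf 1\{x\ge1/2\}$ on active cells, and let $f_j=-\infty$ elsewhere. In world $j$ we have $f_j=\log p-\log L$. Proposition 1(1) gives $M(p)\le4L\le M$. An evaluation reveals only whether a cell is active.

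Choose $B$ so large that the $n+2$ observed points lie in distinct blocks with probability at least $0.99$. On this event they have the same law in both worlds, since each is uniform in its block. Given these points, any cell that contains none of them is active with probability at most $1/L$.

Consider the idealized run in which only the cells of the observed points are reported active. It is the same in both worlds. On the event above, a union bound shows that the real run differs from it with conditional probability at most $1/10$ in each world.

With probability at least $0.49$, the blocks are distinct and $X,X'$ lie in different halves of $[0,1)$. The correct answers in the two worlds then differ by $\log2$. By (4), the two losses of the idealized output sum to at least $(\log2)^2/2>0.24$. Their sum is still at least $0.24$ if each loss is capped at $0.24$.

The expected losses of the real runs therefore sum to at least $0.24\,(0.49-0.2)>2/30$. So some world, and some choice of active cells in it, has expected loss at least $1/30$. ∎

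### C.5 Proof of Theorem 5

Write $\varphi=\sqrt\psi$, which is subadditive. For $k\in\{2,4\}$, the fundamental theorem of calculus and Jensen's inequality give

$$\int\big|p^{1/k}(x+v)-p^{1/k}(x)\big|^k\,dx\le k^{-k}\,\mathbb E\langle v,\nabla\log p(X)\rangle^k.\tag{13}$$

The left side is an $f$-divergence, because $x\mapsto|x^{1/k}-1|^k$ is convex. By data processing, the same bound holds when $p$ is replaced on the left by any $p_t$.

Let $A_t=p_{t-1}(X+S_{t-1})/p_t(X+S_t)$. Let $y_t$ be the exact label of the true key in task $t$, and let $\sigma$ be the density of $S_T$. Since $\sum_t\log A_t=\log p(X)-\log p_T(X+S_T)$, we have

$$\sum_t\log(N\pi_t(X))-\log\frac{p(X)}{\sigma(S_T)}=\sum_t\log\frac{\pi_t(X)}{y_t}+\sum_t\log\frac{Ny_t}{A_t}+\log\frac{\sigma(S_T)}{p_T(X+S_T)}.\tag{14}$$

We bound the terms on the right in turn.

**Step 1: critic error.** By (6) and Jensen's inequality,

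$$\mathbb E\,\varphi\big(\log(\pi_t(X)/y_t)\big)\le\sqrt{6.5\,\mathcal E_t}.$$

**Step 2: the tail of $A_t$.** Put $g=p_{t-1}$, $Y=X+S_{t-1}$ and $v=\rho(Z_t-Z')$, with an independent $Z'\sim p$. Then $1/A_t=\mathbb E_{Z'}[g(Y+v)/g(Y)]$. If $A_t>2$, two applications of Jensen's inequality give

$$\mathbb E_{Z'}\big|(g(Y+v)/g(Y))^{1/4}-1\big|^4\ge(1-2^{-1/4})^4.$$

By (13) with $k=4$ and Markov's inequality,

$$\eta_t:=\Pr(A_t>2)\le\frac{\rho^4\kappa^4}{4^4(1-2^{-1/4})^4}\le7\rho^4\kappa^4.$$

**Step 3: finite dictionary.** In task $t$ we have $Ny_t/A_t=1/\bar a$, where $\bar a=\frac1N\sum_ka_k$. Note that $\varphi(\log\bar a)\le2|\bar a-1|$.

Given the query, the $N-1$ negative terms $a_k$ are independent with mean one. Split each as $a_k\mathbf 1\{a_k\le2\}+a_k\mathbf 1\{a_k>2\}$. The first part has conditional variance at most one, and the second has overall mean $\eta_t$. Hence

$$\mathbb E\Big|\frac1N\sum_{k\ne J}(a_k-1)\Big|\le N^{-1/2}+2\eta_t.$$

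On the event $A_t\le2$, the true key contributes at most $1/N$ to $|\bar a-1|$. Therefore $\mathbb E\,\varphi(\log\bar a)\le4N^{-1/2}+5\eta_t$.

**Step 4: the end of the chain.** Shifting every $Z_t$ by $v/(T\rho)$ shifts $S_T$ by $v$. The squared Hellinger distance is subadditive over products and obeys data processing. So (13) with $k=2$ gives

$$H^2(\sigma,\sigma(\cdot+v))\le\frac{\mathbb E\langle v,\nabla\log p(X)\rangle^2}{4T\rho^2}.$$

Since $p_T=\mathbb E\,\sigma(\cdot-X')$, convexity gives $\mathbb EH^2(\sigma(\cdot-X),p_T)\le\kappa^2/(4T\rho^2)$. Applying (6) conditionally on $X$,

$$\mathbb E\,\varphi\Big(\log\frac{\sigma(S_T)}{p_T(X+S_T)}\Big)\le\frac{2\kappa}{\rho\sqrt T}.$$

**Step 5: conclusion.** The same bounds hold with $X'$ in place of $X$. Subtracting the two versions of (14) cancels $T\log N$ and $\log\sigma(S_T)$, and leaves $R(X,X')-\log(p(X)/p(X'))$. Subadditivity of $\varphi$ proves the stated inequality. With the stated parameters, each of its four terms is at most $2\varepsilon$.

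Finally, consider the Gaussian example after the theorem. Write $X=\mu+\xi$ with $\xi\sim\mathcal N(0,I)$. Then $\nabla\log p(X)=-\mathbb E[\xi\mid X]$, so $\mathbb E\langle v,\nabla\log p(X)\rangle^4\le3|v|^4$. We may therefore take $\kappa^4=3\,\mathbb E|Z-Z'|^4=O((d+D^2)^2)$. ∎
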